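# Maximal Matching by Distributed Sketching in Θ(log log n) Rounds with Polylogarithmic Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distributed sketching model, every vertex of an $n$-vertex graph is a player that knows only its own neighborhood. In the multi-round version, also called the broadcast congested clique, the players write simultaneously on a shared board in each round. Assadi, Kol, and Oshman showed that maximal matching has no one-round sketch of polylogarithmic size. Assadi, Kol, and Zhang showed that polylogarithmic messages require $\Omega(\log\log n)$ rounds. The best previous protocols with such messages take $O(\log n/\log\log n)$ rounds.

We close this gap with a randomized protocol that, with high probability, finds a maximal matching of any graph in $O(\log\log n)$ rounds. Every player writes $O(\log^2 n)$ bits per round in the worst case. More generally, for every message size $b$ between a sufficiently large multiple of $\log^2 n$ and $n$, we need $O(1+\log(\log n/\log b))$ rounds. This matches the known lower bound throughout the range. As is standard in this model, local computation is unrestricted, and ours takes exponential time.

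The protocol uses the fact that each edge is seen by two players. After one round, the players can simulate polynomially many steps (in the maximum degree) of a fractional matching process, replacing each set of active vertices by a *proxy* learned from a sample. A flow argument shows that the errors of the proxies can all be repaired by sampling edges.

**Keywords:** distributed sketching, maximal matching, broadcast congested clique, round complexity, multiaccuracy

## 1 Introduction

We study the following model. There is a player for each vertex of an undirected graph $G=(V,E)$ with $V=[n]$, and player $v$ knows its neighborhood $N(v)$. In each round, all players simultaneously write a message on a board that everyone can read. At the end, a referee who sees only the board and the public coins outputs a solution. The *bandwidth* is the length of the longest message.

With polylogarithmic bandwidth, one round suffices for spanning forests [1] and for $(\Delta+1)$-coloring [4]. Assadi, Kol, and Oshman [5] proved that maximal matching is different: a one-round protocol needs bandwidth $n^{1/2-o(1)}$. They also observed that a second round allows bandwidth about $\sqrt n$. This raises the question of how much interaction the problem needs. Assadi, Kol, and Zhang [6] proved that $r$ rounds require bandwidth $\Omega(n^{1/20^{r+1}})$, so polylogarithmic bandwidth requires $\Omega(\log\log n)$ rounds.

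The known upper bound is exponentially larger. If every unmatched vertex reports polylogarithmically many random edges, the maximum degree drops by a polylogarithmic factor. This gives $O(\log n/\log\log n)$ rounds, in the manner of [10, 18].

There are good reasons to expect this to be optimal. It is optimal, even for constant-factor approximation, when only one side of a bipartite graph may speak [8]. Moreover, the fast matching algorithms of massively parallel computation [7, 9, 12] collect random induced subgraphs of polynomial degree. The edges of such a subgraph are seen only by its own vertices, which cannot afford to write them down.

We show that this expectation is wrong. The vertices *outside* a sample cannot see its edges, but they can describe enough of its structure to the referee.

### 1.1 Our Contributions

> **Result 1.** There is a randomized protocol with bandwidth $O(\log^2 n)$ that finds a maximal matching of any $n$-vertex graph with high probability in $O(\log\log n)$ rounds. More generally, for a sufficiently large constant $c_0$ and every bandwidth $c_0\log^2 n\le b\le n$, there is such a protocol with
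> $$O\Big(1+\log\frac{\log n}{\log b}\Big)$$
> rounds. Local computation is unrestricted.

Together with [6], Result 1 determines the randomized round complexity of maximal matching, up to a constant factor, at every bandwidth in this range. The guarantee is for every player in every round, and the graph need not be bipartite. The endpoints of the matching also form a $2$-approximate vertex cover.

Result 1 measures the value of sharing edges between players. In a bipartite matching market where only the buyers speak, a constant-factor approximation with polylogarithmic messages takes $\Omega(\log n/\log\log n)$ rounds [8]. If the sellers also know their edges and may speak, exponentially fewer rounds suffice, even for a maximal matching.

Our protocol does not address maximal independent set. We also leave open whether the same number of rounds is possible with bandwidth $O(\log n)$, or with polynomial-time players.

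### 1.2 Our Techniques

The main step reduces the maximum degree from $\Delta$ to $\Delta^{0.995}$ in four rounds. It starts from the usual fractional process: raise the weights of all edges between active vertices at the same rate, and deactivate a vertex when its load reaches one. We need to simulate $\Delta^{\Omega(1)}$ steps of this process at once.

**Neighbors can pay for a sample.** Suppose a set of vertices is sampled at a small rate, and each sampled vertex wants to publish a long list of random neighbors. The listed neighbors can write these edges instead, and each of them has very few to write. Applying this twice, the referee learns shallow random trees around a set of *training* vertices.

Each step of the process would normally deepen these trees by one level, which we cannot afford. Instead, after each step we *learn* a rule that predicts from a shallow tree whether a vertex is active. The predictions form a proxy for the active set, and the next step runs against the proxy. The depth therefore never grows. A spectral argument shows that our shallow features are expressive enough.

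**Maximality needs a guarantee at every scale.** It is not enough for a proxy to give the right load to most vertices. The exceptional vertices could contain an entire subgraph of degree $\Delta$. Shrinking the exceptional set by a factor $\Delta^{\Omega(1)}$ at a time would cost $\log n/\log\Delta$ repetitions.

We therefore require a guarantee for *every* vertex set $X$, with error proportional to $|X|$. The guarantee covers only edges from $X$ to vertices that have many neighbors in $X$. We obtain it by online learning over a family of tests whose description lengths are proportional to $|X|$.

**The remaining errors can be repaired.** By max-flow min-cut, this guarantee means that the error in each vertex's load can be attributed to a set of edges that puts very little weight on any other endpoint. An overloaded vertex can drop such edges, and an underloaded vertex can use them, while barely affecting anyone else.

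No player knows which edges these are. However, the repaired solution is bounded by weights that the players do know, so sampling from those weights lets the referee find a matching. The unmatched vertices span a graph of low arboricity, and one more round removes its high-degree vertices.

### 1.3 Related Work

The closest works are the lower bounds [5, 6] and the one-sided bounds [2, 8, 10]. The observation that a player can inform the referee about other players' edges is emphasized in [5], where it is an obstacle to lower bounds. For recent work on maximal matching in a weaker model with limited communication per node, see [19].

Simulating many steps of a matching process on a vertex sample goes back to Czumaj et al. [9]. Ghaffari et al. [12] do this for a fractional process. Behnezhad, Hajiaghayi, and Harris [7] obtained a maximal matching in $O(\log\log n)$ rounds of massively parallel computation and of the *unicast* congested clique. There a player may send $\Theta(n\log n)$ bits per round. Assadi et al. [3] obtain a constant-factor approximation in $O(\log\log n)$ passes over a dynamic stream, which bounds total space rather than the communication of each vertex.

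Several of our tools are adapted from elsewhere. Fooling a family of tests with a simple predictor is the idea behind the simulators of [21] and multiaccuracy [15]. Our learner is a variant of the multiplicative-weights algorithms for online multiaccuracy [14, 20]. Our features use column sampling, as in the Nyström method [11]. Applying cut counting to violations of Hall's condition is due to Goel, Kapralov, and Khanna [13].

## 2 Notation and Preliminaries

For $X\subseteq V$, let $\mathbf 1_X$ be its indicator vector, $I_X$ the diagonal matrix with diagonal $\mathbf 1_X$, and $E(X)$ the set of edges inside $X$. We write $\mathbf e_v$ for a standard basis vector. The norm $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. Scalar functions act on vectors coordinatewise.

"With high probability" (w.h.p.) means with probability at least $1-n^{-c}$ for any desired constant $c$. Hidden constants may depend on $c$, and $n$ is sufficiently large. We take union bounds over polynomially many such events without comment.

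### 2.1 Communication Model

A message of player $v$ is a function of $v$, $N(v)$, the public coins, and the messages of earlier rounds. The referee's output is a function of the board and the public coins, so every player can compute it too.

All random choices below use independent public coins. A coin indexed by an ordered pair $(u,v)$ is visible to everyone, but only $u$ and $v$ know whether $uv$ is an edge.

We prove that messages are short w.h.p. A player whose message would be too long stays silent, which makes the bandwidth bound worst-case and affects only the failure probability. The referee only uses edges reported by an endpoint, so its output is always a matching of $G$.

### 2.2 Matchings, Flows, and Cuts

Parts (1)–(3) below can be found in Schrijver [17], and part (4) is from Karger and Stein [16].

**Fact 2.1.**

1. *(Supply and demand.)* Let $\mathrm{cap}(v,u)\ge0$, $\mathrm{dem}(v)\in\mathbb R$, and $\gamma\ge 0$. Suppose every $X\subseteq V$ satisfies
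$$\sum_{v\in X}\mathrm{dem}(v)\le\sum_u\min\Big\{\gamma,\sum_{v\in X}\mathrm{cap}(v,u)\Big\}.$$
Then there are numbers $0\le F_{vu}\le \mathrm{cap}(v,u)$ with $\sum_uF_{vu}\ge \mathrm{dem}(v)$ for all $v$ and $\sum_vF_{vu}\le\gamma$ for all $u$.
2. *(Mendelsohn–Dulmage.)* In a bipartite graph, if one matching covers a set of left vertices and another covers a set of right vertices, then some matching covers both sets.
3. *(Hakimi.)* If $\alpha$ is an integer and $|E(X)|\le\alpha|X|$ for all $X$, then the graph has an orientation with all out-degrees at most $\alpha$.
4. *(Cut counting.)* If every cut of a weighted graph on $n'$ vertices has value at least $1$, then for each integer $j\ge1$ at most $(n')^{2j}$ cuts have value at most $j$.

### 2.3 Basic Concentration Facts

**Fact 2.2 (Chernoff).** Let $T$ be a sum of independent variables in $[0,\beta]$ with $\mathbb E T\le\mu$. For $0<\varepsilon\le1$,
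$$\Pr[\,|T-\mathbb ET|>\varepsilon\mu\,]\le2\exp(-\varepsilon^2\mu/(3\beta)).$$
If $\beta=1$, then $T=O(\mu+\log n)$ w.h.p.

**Fact 2.3 (matrix Bernstein [22, Theorem 1.6]).** Let $T_i$ be independent mean-zero $n\times n$ matrices with $\|T_i\|\le\beta$. Suppose $\sum_i\mathbb E\,T_iT_i^{\top}$ and $\sum_i\mathbb E\,T_i^{\top}T_i$ have norm at most $\sigma^2$. Then $\|\sum_iT_i\|=O((\sigma+\beta)\log n)$ w.h.p.

## 3 A Protocol for Degree Reduction

This section proves the following theorem.

**Theorem 1.** *Suppose all players know an upper bound $\Delta$ on the maximum degree of $G$, where $(\ln n)^{400}\le\Delta\le n$. There is a four-round protocol with bandwidth $O(\log^2n)$ that outputs a matching $M$ such that, w.h.p., $G-V(M)$ has maximum degree at most $\Delta^{0.995}$.*

We fix the parameters
$$K=\lfloor\Delta^{1/160}\rfloor,\quad R=K^3,\quad\delta=K^{-2},\quad\gamma=K^{-3},\quad d=K^{44},\quad p=d/\Delta,\quad m=\lceil n/K^{60}\rceil .$$
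We will often use $K\ge\ln^2n$, $\ \Delta\ge K^{160}$, $\ \delta R=K$, and $\delta R\gamma=\delta$.

Let $A$ be the adjacency matrix of $G$ **divided by $\Delta$**. Its row and column sums are at most $1$, so $\|A\|\le1$. Also $\|A\mathbf e_v\|^2\le1/\Delta$ for every $v$. Define
$$\psi(a)=\min\{1,\max\{0,a-\gamma\}\}.$$
This function is $1$-Lipschitz, and $a=\psi(a)+\min\{a,\gamma\}$ for $a\in[0,1]$.

**Definition 3.1.** A vector $\tilde y\in[0,1]^V$ is a *proxy* for $y\in[0,1]^V$ if
$$|\langle y-\tilde y,\ \psi(A\mathbf 1_X)\rangle|\le\gamma|X|\qquad\text{for every }X\subseteq V .$$

### 3.1 Learning a Proxy from a Sample

We first give each vertex a feature vector.

> **Features.**
> 1. Put each vertex in the set $\Lambda$ of *landmarks* with probability $p$.
> 2. For each $w$, put each $z\in N(w)\cap\Lambda$ in $P_w$ with probability $1/d$.
> 3. For each $u$, put each $w\in N(u)$ in $D_u$ with probability $p$.
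> 4. Define $n\times n$ matrices by $P_{wz}=\mathbf 1[z\in P_w]$, $\ D_{uw}=\mathbf 1[w\in D_u]/d$, and $\Phi=DP$. The *feature vector* $\phi(u)$ is row $u$ of $\Phi$.

Thus $\phi(u)$ is determined by $D_u$ and the sets $P_w$. We have $\mathbb E D=A$, $\ \mathbb E[P\mid\Lambda]=AI_\Lambda/p$, and $P=PI_\Lambda$.

**Claim 3.2.** *W.h.p., the following hold.*

1. *Every $P_w$ has size $O(\log n)$, and every row of $\Phi$ has sum at most $K$.*
2. *$\|I_\Lambda A\|^2\le2p$.*
3. *$\|\Phi A-A^3\|\le K^{-21}/2$.*

*Proof.* By Fact 2.2, w.h.p. every $w$ has $|N(w)\cap\Lambda|\le2d$, $\ |D_w|\le2d$, and $|P_w|=O(\log n)$, and every column of $P$ has sum at most $2/p$. The rows of $\Phi$ then have sum $O(\log n)\le K$, which gives (1). The squared norm of a nonnegative matrix is at most the product of its largest row sum and largest column sum. Hence $\|P\|^2=O(\log n/p)$.

We apply Fact 2.3 three times. First, let
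$$E_1=AI_\Lambda A/p-A^2=\sum_z\big(\mathbf 1[z\in\Lambda]/p-1\big)\,A\mathbf e_z\mathbf e_z^\top A .$$
Each term has norm at most $1/(p\Delta)=1/d$, and the variance matrix is $\preceq A^2/d$. Thus $\|E_1\|=O(\log n/\sqrt d)$. This gives (2), because $\|I_\Lambda A\|^2=\|AI_\Lambda A\|\le p(1+\|E_1\|)$.

Second, let
$$E_2=D-A=\frac1d\sum_u\sum_{w\in N(u)}\big(\mathbf 1[w\in D_u]-p\big)\,\mathbf e_u\mathbf e_w^\top .$$
Each term has norm at most $1/d$. Both variance matrices are diagonal, with entries at most $\Delta p/d^2=1/d$. Thus $\|E_2\|=O(\log n/\sqrt d)$.

Third, condition on $\Lambda$, with $|N(w)\cap\Lambda|\le2d$ for all $w$, and let
$$E_3=A(P-AI_\Lambda/p)=\sum_w\sum_{z\in N(w)\cap\Lambda}\big(\mathbf 1[z\in P_w]-1/d\big)\,A\mathbf e_w\mathbf e_z^\top .$$
Each term has norm at most $1$. The two variance matrices are $\preceq2A^2$ and $\preceq I/d$. Thus $\|E_3\|=O(\log n)$.

Finally, $E_3=E_3I_\Lambda$ and $P=PI_\Lambda$, so
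$$\Phi A-A^3=E_2P(I_\Lambda A)+E_3(I_\Lambda A)+AE_1 .$$
By (2) and $p\le1/d$, this has norm $O(\log^{3/2}n/\sqrt d)=O(\log^{3/2}n)\cdot K^{-22}\le K^{-21}/2$. ∎

For $g\in\mathbb Z^V$, define the *test*
$$\chi_g(\varphi)=\psi\big(K^{-8}\langle\varphi,g\rangle\big).$$
This is a function of a feature vector $\varphi$, and its definition does not involve the graph. We also view any function $\chi$ of feature vectors as the vector $(\chi(\phi(u)))_{u\in V}$.

The next lemma approximates each vector in Definition 3.1 by a test with a short description.

**Lemma 3.3.** *Assume the conclusions of Claim 3.2. For every $X\subseteq V$ there is $g\in\mathbb Z^V$ with*
$$\|g\|_1\le2K^{88}|X|/\Delta\qquad\text{and}\qquad\|\chi_g-\psi(A\mathbf 1_X)\|_1\le\gamma|X|/2 .$$

*Proof.* Put $\varepsilon=K^{-7}$, $\ a=A\mathbf 1_X$, and $\nu=(A^2+\varepsilon^2I)^{-1}\mathbf 1_X$. Then $\|\nu\|\le\varepsilon^{-2}\sqrt{|X|}$. Since $\varepsilon^2|\lambda|/(\lambda^2+\varepsilon^2)\le\varepsilon/2$ for all real $\lambda$,
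$$\|a-A^3\nu\|=\|\varepsilon^2A(A^2+\varepsilon^2I)^{-1}\mathbf 1_X\|\le\tfrac{\varepsilon}{2}\sqrt{|X|}.$$
Let $g_0=I_\Lambda A\nu$, so that $\Phi g_0=\Phi A\nu$. Parts (3) and (2) of Claim 3.2 give
$$\|\Phi g_0-a\|\le\varepsilon\sqrt{|X|},\qquad\|g_0\|^2\le2p\varepsilon^{-4}|X| .$$

Obtain $g$ by rounding each entry of $K^8g_0$ toward zero. As $g$ is integral,
$$\|g\|_1\le\|g\|^2\le K^{16}\cdot2p\varepsilon^{-4}|X|=2K^{88}|X|/\Delta .$$
By part (1), rounding changes each entry of $\Phi g_0$ by at most $K\cdot K^{-8}=\varepsilon$. Therefore
$$K^{-8}\Phi g=a+\xi+\xi',\qquad\|\xi\|\le\varepsilon\sqrt{|X|},\qquad\|\xi'\|_\infty\le\varepsilon .$$

Let $U=\{u:a_u\ge\gamma/3\text{ or }|\xi_u|\ge\gamma/3\}$. Both $\chi_g$ and $\psi(a)$ vanish outside $U$. Since $\|a\|_1\le|X|$,
$$|U|\le3|X|/\gamma+9\varepsilon^2|X|/\gamma^2\le4|X|/\gamma .$$
The Lipschitz property and Cauchy–Schwarz now give
$$\|\chi_g-\psi(a)\|_1\le\sqrt{|U|}\,\|\xi\|+\varepsilon|U|\le6\varepsilon|X|/\gamma\le\gamma|X|/2 .\qquad∎$$

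**Lemma 3.4.** *There is a deterministic learning rule that maps $m$ labeled feature vectors to a function $h$ from feature vectors to $\{0,\frac1m,\dots,1\}$, with the following property. Fix features satisfying Claim 3.2 and any $y\in\{0,1\}^V$. If $u_1,\dots,u_m$ are independent uniform vertices and the rule receives the pairs $(\phi(u_i),y(u_i))$, then w.h.p. $\tilde y=(h(\phi(u)))_{u\in V}$ is a proxy for $y$.*

*Proof.* Consider the signed tests $\pm\chi_g$ with $\|g\|_1\le n$, and give each the initial weight $\omega_0(\pm\chi_g)=\frac14(4n)^{-\|g\|_1}$. At most $(2n)^k$ integer vectors have $\ell_1$-norm $k$, so the total weight is at most $1$.

Let $\eta=K^{-4}$. For $i=1,\dots,m$, define
$$h_i(\varphi)=\mathbf 1\Big[\sum_\chi\omega_{i-1}(\chi)\,\chi(\varphi)>0\Big],$$
$$\theta_i(\chi)=\big(y(u_i)-h_i(\phi(u_i))\big)\,\chi(\phi(u_i)),\qquad\omega_i(\chi)=\omega_{i-1}(\chi)\big(1+\eta\theta_i(\chi)\big).$$
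The rule outputs $h=\frac1m\sum_ih_i$.

The choice of $h_i$ ensures $\sum_\chi\omega_{i-1}(\chi)\theta_i(\chi)\le0$, whatever the label is. So the total weight never increases, and every $\chi$ satisfies
$$\prod_i\big(1+\eta\theta_i(\chi)\big)\le1/\omega_0(\chi).\tag{1}$$

Let $\mathbb E_{i-1}$ denote expectation given $u_1,\dots,u_{i-1}$. The variable
$$\Gamma_\chi=\prod_i\frac{(1+\eta\theta_i(\chi))^{-1}}{\mathbb E_{i-1}\big[(1+\eta\theta_i(\chi))^{-1}\big]}$$
is nonnegative and has mean $1$. Apply Markov's inequality to $\sum_\chi\omega_0(\chi)\Gamma_\chi$. With probability at least $1-n^{-c}$,
$$\Gamma_\chi\le n^c/\omega_0(\chi)\qquad\text{for all }\chi.\tag{2}$$

For $|z|\le1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. Since $h_i$ is determined by $u_1,\dots,u_{i-1}$,
$$\mathbb E_{i-1}\big[(1+\eta\theta_i(\chi))^{-1}\big]\le\exp\Big(-\frac\eta n\langle y-h_i,\chi\rangle+\frac{2\eta^2}n\|\chi\|^2\Big).$$
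Multiply over $i$ and combine with (1) and (2). Every signed test then satisfies
$$\langle y-\tilde y,\chi\rangle\le\frac n{\eta m}\ln\frac{n^c}{\omega_0(\chi)^2}+2\eta\|\chi\|^2.\tag{3}$$

Fix $X$ and take $g$ from Lemma 3.3. Note that $\|g\|_1\le n$. If $g=0$, then $\chi_g=0$. Otherwise, for $\chi=\pm\chi_g$, the first term of (3) is at most
$$K^{64}\cdot O(\|g\|_1\log n)=O(K^{-8}\log n)\,|X|\le\gamma|X|/4 .$$
Also $\|\chi_g\|^2\le\|\chi_g\|_1\le2|X|$, so the second term is at most $4K^{-4}|X|\le\gamma|X|/4$. In both cases $|\langle y-\tilde y,\chi_g\rangle|\le\gamma|X|/2$. Replacing $\chi_g$ by $\psi(A\mathbf 1_X)$ adds at most $\gamma|X|/2$, because $\|y-\tilde y\|_\infty\le1$. ∎

### 3.2 A Fractional Process Simulated in One Round

We define the process without regard to communication, and then show how to simulate it.

> **The process.** Sample the features and set $V_1=V$. For $t=1,\dots,R$:
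> 1. Let $y_t=\mathbf 1_{V_t}$. Draw $m$ independent uniform *training vertices*. Apply Lemma 3.4 with labels $y_t$ to obtain a function $h^{(t)}$, and put $\tilde y_t(u)=h^{(t)}(\phi(u))$.
> 2. Put each vertex in the set $W_t$ of *witnesses* with probability $K^{-48}$. For each $v\in V$, put each $u\in N(v)\cap W_t$ in $B_{v,t}$ with probability $K^{55}/\Delta$.
> 3. Set $z_t(v)=K^{-7}\sum_{u\in B_{v,t}}\tilde y_t(u)$ and $V_{t+1}=\{v\in V_t:\delta\sum_{j\le t}z_j(v)<1\}$.

Let $\tau_v=\max\{t\le R:v\in V_t\}$ be the last step in which $v$ is active. Let $C=V\setminus V_{R+1}$ be the set of *stopped* vertices. The *true load* and *proxy load* of $v$ are
$$L_v=\delta\sum_{t\le\tau_v}(Ay_t)_v,\qquad\tilde L_v=\delta\sum_{t\le\tau_v}(A\tilde y_t)_v .$$

**Lemma 3.5.** *W.h.p., $\tilde y_t$ is a proxy for $y_t$ for every $t$, and*
$$\tilde L_v\le1+2\delta\ \text{ for all }v\in V,\qquad\tilde L_v\ge1-\delta\ \text{ for all }v\in C .$$

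*Proof.* Fix features satisfying Claim 3.2. The vector $y_t$ is determined by the features and the coins of earlier steps. It is therefore independent of the training vertices of step $t$, and Lemma 3.4 applies.

Next, $\tilde y_t$ is independent of the coins defining $W_t$ and the sets $B_{v,t}$. For fixed $v$, each neighbor enters $B_{v,t}$ independently with probability $K^7/\Delta$. So $z_t(v)$ is a sum of independent terms in $[0,K^{-7}]$ with mean $(A\tilde y_t)_v\le1$. By Fact 2.2, it deviates from its mean by more than $\gamma$ with probability at most $2e^{-K/3}$.

W.h.p. no such deviation occurs. The total estimation error in any load is then at most $\delta R\gamma=\delta$. The estimated load is below $1$ before step $\tau_v$, and that step adds at most $\delta$ to $\tilde L_v$. For $v\in C$, the estimated load is at least $1$ after step $\tau_v$. Both bounds follow. ∎

**Lemma 3.6.** *After one round with bandwidth $O(\log^2n)$, w.h.p. every player $v$ knows $\tau_v$, whether $v\in C$, and $\tilde y_1(v),\dots,\tilde y_R(v)$.*

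*Proof.* Let $S$ be the set of all training vertices and $W=\bigcup_tW_t$. Both sets are determined by the public coins. Player $w$ writes:

- (a) the set $P_w$;
- (b) every $u\in S\cup W$ with $w\in D_u$;
- (c) every pair $(s,t)$ with $s\in S$ and $w\in B_{s,t}$.

It can do so because these conditions involve only public coins and edges incident to $w$.

Part (a) has $O(\log n)$ entries by Claim 3.2. By Fact 2.2, w.h.p. each $w$ has at most $4K^{-57}\Delta$ neighbors in $S$, has at most $2K^{-45}\Delta$ neighbors in $W$, and belongs to at most $K$ sets $W_t$. Condition on $S$ and all the $W_t$. The numbers of entries in (b) and (c) are then sums of independent indicators, with means at most
$$3K^{-45}\Delta\cdot\frac{K^{44}}\Delta\le1\qquad\text{and}\qquad K\cdot4K^{-57}\Delta\cdot\frac{K^{55}}\Delta\le1 .$$
So w.h.p. each message has $O(\log n)$ entries of $O(\log n)$ bits each.

The board now determines $\phi(u)$ for all $u\in S\cup W$, and $B_{s,t}$ for all $s\in S$ and all $t$. It also determines every $h^{(t)}$, by induction on $t$. Indeed, $y_1$ is known. Given $y_t$ on $S$, everyone can compute $h^{(t)}$, then $\tilde y_t$ on $W$, then $z_t$ on $S$, and then $y_{t+1}$ on $S$.

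Finally, every player $v$ knows its own sets $D_v$ and $B_{v,t}$. From $D_v$ and the board it computes $\phi(v)$, and hence every $\tilde y_t(v)$. Since $B_{v,t}\subseteq W$, it can also compute every $z_t(v)$. ∎

### 3.3 Repairing the Errors of the Proxies

Throughout this subsection, assume the conclusions of Lemma 3.5. We show that the vertices that never stop span a sparse graph, and that the stopped vertices can be matched fractionally.

**Lemma 3.7.** *Every $X\subseteq V_{R+1}$ satisfies $|E(X)|\le\Delta|X|/K$.*

*Proof.* Let $a=A\mathbf 1_X$. For every $t$ we have $\mathbf 1_X\le y_t$, so
$$\frac{2|E(X)|}\Delta=\langle\mathbf 1_X,a\rangle\le\gamma|X|+\langle y_t,\psi(a)\rangle\le2\gamma|X|+\langle\tilde y_t,a\rangle .$$
Average over $t\in[R]$. Since $\tau_v=R$ on $X$, the last term averages to
$$\frac1K\sum_{v\in X}\tilde L_v\le\frac{(1+2\delta)|X|}K .$$
The total is at most $2|X|/K$. ∎

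The next claim turns the guarantee for sets in Definition 3.1 into a guarantee for each vertex.

**Claim 3.8.** *Let $(y,y')$ be either $(\tilde y_t,y_t)$ or $(y_t,\tilde y_t)$. There are numbers $0\le F_{vu}\le A_{vu}\,y(u)$ such that*
$$\sum_uF_{vu}\ge(A(y-y'))_v-\gamma\ \text{ for all }v,\qquad\sum_vF_{vu}\le\gamma\ \text{ for all }u .$$

*Proof.* Apply Fact 2.1(1) with $\mathrm{cap}(v,u)=A_{vu}y(u)$ and $\mathrm{dem}(v)=(A(y-y'))_v-\gamma$. For $X\subseteq V$ and $a=A\mathbf 1_X$, the proxy property gives
$$\sum_{v\in X}\mathrm{dem}(v)=\langle y-y',a\rangle-\gamma|X|\le\langle y-y',\min\{a,\gamma\}\rangle\le\sum_u\min\{\gamma,\ y(u)a_u\}.$$
Since $y(u)a_u=\sum_{v\in X}\mathrm{cap}(v,u)$, this is the required condition. ∎

Define the true edge weights and the cumulative proxy values by
$$x_{uv}=\delta A_{uv}\min\{\tau_u,\tau_v\},\qquad Y_u(t)=\sum_{j\le t}\tilde y_j(u).$$
Then $\sum_ux_{uv}=L_v$ and $\delta\sum_uA_{vu}Y_u(\tau_v)=\tilde L_v$.

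**Lemma 3.9.** *There are numbers $f_{vu}\ge0$, supported on ordered pairs of adjacent vertices, such that:*

1. *$\sum_uf_{vu}\ge1-3\delta$ for every $v\in C$;*
2. *$\sum_vf_{vu}\le1+4\delta$ for every $u\in V$;*
3. *$f_{vu}\le\dfrac{x_{uv}}{\max\{1,L_v\}}+\delta A_{vu}Y_u(\tau_v)\le\dfrac{2K}\Delta$.*

*Proof.* Let $F^{t,+}$ and $F^{t,-}$ come from Claim 3.8 for $(\tilde y_t,y_t)$ and $(y_t,\tilde y_t)$, respectively. Set
$$F^\pm_{vu}=\delta\sum_{t\le\tau_v}F^{t,\pm}_{vu}.$$
Summing the bounds of the claim and using $\delta R\gamma=\delta$ gives
$$F^+_{vu}\le\delta A_{vu}Y_u(\tau_v),\qquad\sum_uF^+_{vu}\ge\tilde L_v-L_v-\delta,\qquad\sum_vF^+_{vu}\le\delta,$$
$$F^-_{vu}\le x_{uv},\qquad\sum_uF^-_{vu}\ge L_v-\tilde L_v-\delta,\qquad\sum_vF^-_{vu}\le\delta .$$

An underloaded vertex will use $F^+$ to send more, and an overloaded vertex will use $F^-$ to receive less. Define
$$f_{vu}=\frac{x_{uv}-F^-_{uv}}{\max\{1,L_v\}}+F^+_{vu}.$$
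These numbers are nonnegative and satisfy (3). For (2),
$$\sum_vf_{vu}\le L_u-\sum_vF^-_{uv}+\delta\le\tilde L_u+2\delta\le1+4\delta .$$

For (1), note that $\sum_u(x_{uv}-F^-_{uv})\ge L_v-\delta$. If $L_v\ge1$, this gives $\sum_uf_{vu}\ge1-\delta$. If $L_v<1$ and $v\in C$, then
$$\sum_uf_{vu}\ge(L_v-\delta)+(\tilde L_v-L_v-\delta)\ge1-3\delta .\qquad∎$$

### 3.4 Rounding by Sampling

The following lemma covers *every* vertex of a prescribed set. The players need to know only upper bounds on the fractional solution.

**Lemma 3.10.** *There is a constant $\kappa$ such that the following holds. Let $Q\subseteq V$ and $0<\sigma\le1/2$. Suppose that numbers $f_{vu}\ge0$, for $v\in Q$ and $u\in N(v)$, satisfy*
$$\sum_uf_{vu}=1\ \ (v\in Q),\qquad\sum_{v\in Q}f_{vu}\le1-\sigma\ \ (u\in V),\qquad f_{vu}\le\sigma^2/\ln^2n .$$
*Let each $v\in Q$ select each neighbor $u$ independently, with probability at least $\min\{1,\kappa f_{vu}\ln n\}$. Then w.h.p. the selected edges contain a matching that covers $Q$.*

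*Proof.* For the analysis, partition $V$ uniformly at random into $V^0$ and $V^1$. By Fact 2.2, w.h.p. the following hold for $i=0,1$, all $v\in Q$, and all $u\in V$:
$$\sum_{u'\in V^i}f_{vu'}\ge\frac12-\frac\sigma{10},\qquad\sum_{v'\in Q\cap V^i}f_{v'u}\le\frac{1-\sigma}2+\frac\sigma{10}.$$
Fix such a partition. By symmetry and Fact 2.1(2), it suffices to show that w.h.p. the selected edges match $Q^0=Q\cap V^0$ into $V^1$. We may assume $Q^0\neq\emptyset$.

For $v\in Q^0$ and $u\in V^1$, put $\bar f_{vu}=f_{vu}/\sum_{u'\in V^1}f_{vu'}$. Then $\bar f_{vu}\le3f_{vu}\le\sigma/2$. Under these weights, each vertex of $Q^0$ has degree $1$ and each vertex of $V^1$ has degree at most $1-\sigma/2$. Add a new vertex $o$, and join it to every $u\in V^1$ with the weight that raises the degree of $u$ to $1$. Each new edge has weight at least $\sigma/2$.

Describe a cut by its side $U\cup U'$ not containing $o$, where $U\subseteq Q^0$ and $U'\subseteq V^1$. Its value is
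$$\mathrm{val}(U,U')=|U|+|U'|-2\bar f(U,U').$$
Every cut has value at least $1$. This is clear if $U=\emptyset$. Otherwise, any one vertex of $U$ sends weight at least $1-\sigma|U'|/2$ across the cut, and the edges to $o$ contribute at least $\sigma|U'|/2$.

Suppose $Q^0$ cannot be matched. By Hall's theorem, there are $U,U'$ with $|U'|<|U|$ such that no vertex of $U$ selects a vertex of $V^1\setminus U'$. For any pair with $|U'|<|U|$,
$$\bar f(U,V^1\setminus U')=|U|-\bar f(U,U')\ge\mathrm{val}(U,U')/2 .$$
So the probability that it has no such selection is at most $n^{-\kappa\,\mathrm{val}(U,U')/6}$. Group the cuts by the integer part $j$ of their value. By Fact 2.1(4), the failure probability is at most
$$\sum_{j\ge1}(n+1)^{2j+2}\,n^{-\kappa j/6},$$
which is at most $n^{-c}$ for a sufficiently large constant $\kappa$. ∎

### 3.5 The Protocol

The number $mY_u(t)$ is an integer between $0$ and $mR\le n^2$. Round it up to a power of two, leaving zero unchanged, and call the result $m\hat Y_u(t)$. Then $Y_u\le\hat Y_u\le2Y_u$. The function $\hat Y_u$ is nondecreasing and takes $O(\log n)$ values, so it can be described with $O(\log^2n)$ bits.

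> **Degree reduction protocol.**
>
> **Round 1.** Run the protocol of Lemma 3.6.
>
> **Round 2.** Each player $u$ writes $\tau_u$, whether $u\in C$, and the function $\hat Y_u$.
>
> **Round 3.** Using fresh coins, put each vertex in a set $Z$ with probability $1/K$, and let $Q=C\setminus Z$. Each $v\in Q$ computes
> $$\rho_{vu}=\frac{x_{uv}}{\max\{1,L_v\}}+\delta A_{vu}\hat Y_u(\tau_v)$$
> and writes each neighbor $u$ with probability $\min\{1,2\kappa\rho_{vu}\ln n\}$. Let $M_1$ be a matching of these edges that covers as many vertices of $Q$ as possible.
>
> **Round 4.** Let $G'=G-V(M_1)$, $\ \alpha=\lceil3\Delta/K\rceil$, and $Q'=\{v:\deg_{G'}(v)\ge3\alpha\}$. Each $v\in Q'$ announces that it is in $Q'$, and writes each of its neighbors in $G'$ with probability $\min\{1,2\kappa\ln n/\deg_{G'}(v)\}$. Let $M_2$ be a matching of these edges that covers as many vertices of $Q'$ as possible.
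>
> **Output** $M=M_1\cup M_2$. Ties are broken by a fixed rule.

*Proof of Theorem 1.* Assume the conclusions of Lemmas 3.5 and 3.6. After Round 2, player $v$ can compute $x_{uv}$, $L_v$, and $\rho_{vu}$ for all its neighbors $u$. Moreover, $\sum_u\rho_{vu}\le1+2\tilde L_v\le4$. So in each of Rounds 3 and 4, w.h.p. every player writes $O(\log n)$ edges, and the bandwidth is $O(\log^2n)$.

*The matching $M_1$ covers $Q$.* Fix $f$ from Lemma 3.9 before $Z$ is drawn. For $v\in C$, let $f'_{vu}=f_{vu}/\sum_{u'}f_{vu'}$. Then
$$f'_{vu}\le2\rho_{vu},\qquad f'_{vu}\le4K/\Delta,\qquad\sum_{v\in C}f'_{vu}\le\frac{1+4\delta}{1-3\delta}\le1+8\delta .$$
Each vertex of $C$ belongs to $Q$ independently with probability $1-1/K$. By Fact 2.2, w.h.p. every $u$ satisfies
$$\sum_{v\in Q}f'_{vu}\le(1-1/K)(1+8\delta)+\delta\le1-\frac1{2K}.$$
Lemma 3.10 applies to $f'$ with $\sigma=1/(2K)$, since $4K/\Delta\le\sigma^2/\ln^2n$. Thus $M_1$ covers $Q$ w.h.p.

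*The graph $G'$ is sparse.* All vertices of $G'$ now lie in $V_{R+1}\cup Z$. W.h.p., every vertex has at most $2\Delta/K$ neighbors in $Z$. Together with Lemma 3.7, this shows that every $X\subseteq V(G')$ spans at most $3\Delta|X|/K\le\alpha|X|$ edges. By Fact 2.1(3), $G'$ has an orientation with out-degrees at most $\alpha$.

*The matching $M_2$ covers $Q'$.* Each $v\in Q'$ has at least $\max\{2\alpha,\deg_{G'}(v)/2\}$ in-neighbors. Spread one unit of weight from $v$ equally over them. Each individual weight is at most $1/(2\alpha)\le1/(4\ln^2n)$ and at most $2/\deg_{G'}(v)$. A vertex receives weight only from its out-neighbors, so it receives at most $1/2$ in total. Lemma 3.10, applied in $G'$ with $\sigma=1/2$, shows that $M_2$ covers $Q'$ w.h.p.

Every vertex left unmatched therefore has fewer than $3\alpha\le10\Delta/K\le\Delta^{0.995}$ unmatched neighbors. ∎

## 4 The Round Complexity of Maximal Matching

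We now deduce Result 1.

**Theorem 2.** *There is a constant $c_0$ such that, for every $b$ with $c_0\log^2n\le b\le n$, some public-coin protocol with bandwidth $b$ finds a maximal matching of any $n$-vertex graph w.h.p. in $O\big(1+\log\frac{\log n}{\log b}\big)$ rounds.*

Once the degree is small, we finish with the standard sampling step, as in [10, 18].

**Lemma 4.1.** *Let $G$ have maximum degree at most $\Delta$, and let $k\ge1$ be an integer. One round with bandwidth $O(k\log^2n)$ yields a matching $M$ such that, w.h.p., all degrees in $G-V(M)$ are less than $\Delta/(2k)$.*

*Proof.* Each non-isolated vertex writes $\lceil2k(c+1)\ln n\rceil$ independent uniformly random neighbors. The referee scans the vertices in order. If the current vertex is unmatched and has written an unmatched neighbor, the referee matches it to one such neighbor.

The state at the turn of $v$ is independent of the choices of $v$. Suppose that $v$ is then unmatched and has at least $\Delta/(2k)$ unmatched neighbors. It fails to be matched with probability at most $(1-1/(2k))^{2k(c+1)\ln n}\le n^{-c-1}$. The number of unmatched neighbors of a vertex never increases, so a union bound finishes the proof. ∎

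*Proof of Theorem 2.* Every player knows the matching found so far. We can therefore treat matched vertices as isolated and continue on the remaining graph.

Start with the degree bound $n$. Apply Theorem 1 while the bound exceeds $\max\{b,(\ln n)^{400}\}$. After $i$ applications the bound is $n^{0.995^i}$, so there are $O(1+\log(\log n/\log b))$ applications.

Next, apply Lemma 4.1 repeatedly with $k=\lfloor b/(c_0\log^2n)\rfloor\ge1$, until the degree bound is below $1$. For sufficiently large $c_0$, all messages have at most $b$ bits. There are two cases.

- If $b\ge\log^3n$, then $k\ge b^{1/4}$ and the initial degree bound is at most $b^{134}$. So $O(1)$ applications suffice.
- If $b<\log^3n$, the initial degree bound is polylogarithmic, so $O(\log\log n)$ applications suffice. In this case $\log(\log n/\log b)=\Omega(\log\log n)$.

W.h.p. all applications succeed. No edge then joins two unmatched vertices, so the matching is maximal. ∎

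**Corollary 4.2.** *For $c_0\log^2n\le b\le n$, the randomized round complexity of maximal matching with bandwidth $b$ and unrestricted local computation is $\Theta\big(1+\log\frac{\log n}{\log b}\big)$.*

*Proof.* The upper bound is Theorem 2. By [6, Result 2], every randomized $r$-round protocol for maximal matching has bandwidth $\Omega(n^{1/20^{r+1}})$. Hence $r\ge\log_{20}(\log n/\log b)-O(1)$, and at least one round is always needed. ∎

**Remark 4.3.** The players can learn the maximum degree $\Delta$ in one round and start from that bound. With bandwidth $\log^3n$, the proof of Theorem 2 then gives $O(\log\log(\Delta+4))$ rounds.
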